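# A Universal Denominator for Hilbert's 17th Problem and for the Minimization of Rational Functions

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We give a formula for the denominator in Hilbert's 17th problem. From a polynomial $F$ of degree at most $d$ in $n$ variables we form a finite list of polynomials, using derivatives and resultants. Let $G_N$ be the product of the trinomials $F^{2k}+m^2+m'^2$, where $m,m'$ are monomials in this list and $k$ and their exponents are at most $N$. We prove that $G_NF$ is a sum of squares for every non-negative $F$, once $N$ passes a threshold depending only on $n$ and $d$. The threshold is computable, but we give no bound for it. The multiplier is a polynomial in the variables and in the coefficients of $F$, and its real zeros are zeros of $F$. The theorem extends to strict inequality constraints and, with non-negative weights, to all ordered fields. It also yields, for every rational function $p/q$ with $q\ge 0$, a multiplier that makes the semi-definite relaxation exact, whether or not the infimum is attained.

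*Mathematics Subject Classification:* 14P99, 12D15, 90C22.

*Keywords and Phrases:* Hilbert's 17th problem, uniform denominators, sums of squares, rational functions, semi-definite programming.

## 1 Introduction

Let $p,q$ be real polynomials with $q\geq 0$, $q\ne0$. The infimum of $p/q$ is the largest $\alpha$ for which $F=p-\alpha q$ is non-negative. Jibetean [10] (see also [11]) asks instead that $F$ be a sum of squares, and so obtains a lower bound by semi-definite programming. By Artin's theorem [1], some multiple $G^2F$ is a sum of squares. In [10, Remark 4.3] the choice of $G$ is left open. Exact relaxations that add optimality equations to the problem, such as [9], do not address this question.

Two kinds of answer are known. The first prescribes the denominator for a restricted class. Pólya [16], for even forms, and Reznick [17], in general, showed that a power of $\sum x_i^2$ works for positive definite forms. Scheiderer [19] extended this to all non-negative ternary forms. In these theorems the power depends on the form. For polynomials in three or more variables there are *bad points*, at which every denominator must vanish (see [2]), so no fixed positive polynomial can serve. Outside Hilbert's cases, Reznick [18] showed that no finite set of denominators serves all forms of a given degree.

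The second kind covers all non-negative polynomials, but obtains the denominator as part of a complete certificate. This is so in Stengle's theorem [20], in the effective proof of Lombardi, Perrucci and Roy [14], and in Delzell's continuous solution [5]. These constructions distinguish cases by the signs of polynomials in the coefficients, or use an abstract existence argument. One can multiply the denominators of finitely many cases, as in [18], but the product is known only after the certificates are. Delzell [6] proved that in degree at least four the complete certificate cannot depend analytically on the coefficients.

We show that the denominator alone can be prescribed in advance, for all non-negative polynomials. It is

$$G_N=\prod_{k=0}^{N}\ \prod_{m,m'}\left(F^{2k}+m^2+m'^2\right),$$

where $m,m'$ run over the monomials, with exponents at most $N$, in a fixed list of iterated derivatives and resultants. As in Pólya's theorem, one integer $N$ remains to be chosen. Here it depends only on the degree and the number of variables. We know of no earlier formula of this kind that allows real zeros in any number of variables.

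Several classical ideas enter the proof. Section 2 combines the elimination of leading terms in valued fields [4], [8] with a valued form of Thom's lemma [3]. The change of signs in Lemma 3.3 is the idea behind the Baer–Krull theorem [7]. The last step of Lemma 3.4 is the partition of unity argument of [13] and [19].

Section 2 defines the list of polynomials and proves a lifting property for it. The main theorem is in Section 3. We apply it to rational functions in Section 4, work out an example in Section 5, and state the limitations in Section 6.

## 2 Preliminary results

Fix $n,d\geq1$ and $s\geq 0$. Let $F,g_1,\dots,g_s$ be polynomials of degree $d$ in $x=(x_1,\dots,x_n)$ whose coefficients are independent indeterminates, and let $c$ be the list of all these coefficients. The $g_i$ will be constraints. For Hilbert's problem one takes $s=0$.

**Definition 2.1** For a finite set $\mathcal A\subset\mathbf Z[c,x_1,\dots,x_j]$, $j\ge1$, let $\mathcal D_j\mathcal A$ consist of the non-zero derivatives with respect to $x_j$, of all orders $\geq0$, of the members of $\mathcal A\cup\{x_j\}$. Put $\mathcal P_n=\mathcal D_n\{F,g_1,\dots,g_s\}$.

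Given $\mathcal P_j$, let $\delta$ be the largest degree in $x_j$ of its members, and take a new variable $u_P$ for each $P\in\mathcal P_j$. For $Q=\sum_{i\le\delta}q_ix_j^i\in\mathcal P_j$ and $1\le e\le\delta$, form the Sylvester resultant with formal degrees $e$ and $\delta$,

$$R_{Q,e}=\operatorname{Res}_{x_j}\Big(\sum_{i\le e}q_ix_j^i,\ \sum_{P\in\mathcal P_j}u_PP\Big).$$

Let $\mathcal A_{j-1}$ consist of all the non-zero $q_i$ and all the non-zero coefficients of the $R_{Q,e}$ as polynomials in $u$. Put $\mathcal P_{j-1}=\mathcal D_{j-1}\mathcal A_{j-1}$ if $j>1$, and $\mathcal P_0=\mathcal A_0$. The members of $\mathcal P=\mathcal P_0\cup\dots\cup\mathcal P_n\subset\mathbf Z[c,x]$ are the *key polynomials*.

Note that $1,x_j\in\mathcal P_j$ for $j\geq1$, and that every coordinate of $c$ belongs to $\mathcal P_0$.

Let $\Gamma\neq0$ be a divisible ordered abelian group. The field of Hahn series $\mathsf R=\mathbf R((t^\Gamma))$ is real closed, and $\mathsf C=\mathbf C((t^\Gamma))=\mathsf R(i)$ is algebraically closed. Denote the valuation by $v$ and its maximal ideal by $\mathfrak m$. We write $a\sim b$ if $a$ and $b$ have the same leading term, the leading term of $0$ being $0$.

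In the next two lemmas we fix $j\geq1$, and $y,y'$ are values in $\mathsf C$ of $(c,x_1,\dots,x_{j-1})$.

**Lemma 2.2** *Suppose that $P(y)\sim P(y')$ for all $P\in\mathcal P_{j-1}$. Then for every $\xi\in\mathsf C$ there is $\xi'\in\mathsf C$ with $P(y,\xi)\sim P(y',\xi')$ for all $P\in\mathcal P_j$.*

**Proof**
Among the roots of the non-constant polynomials $Q(y,\cdot)$, $Q\in\mathcal P_j$, choose $r$ with $v(\xi-r)$ maximal. Such roots exist because $x_j\in\mathcal P_j$. Let $r$ be a root of $Q(y,\cdot)$, and let $e$ be the degree of this polynomial. By hypothesis $Q(y',\cdot)$ also has degree $e$, and $q_e(y)\sim q_e(y')$. We have

$$R_{Q,e}(y,u)=q_e(y)^\delta\,\Psi,\qquad \Psi=\prod_{Q(y,\rho)=0}\ \sum_{P}u_PP(y,\rho),$$

where the roots are counted with multiplicity. Define $\Psi'$ in the same way from $y'$. Corresponding coefficients of $\Psi$ and $\Psi'$ then have the same leading term.

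We first find a root $r'$ of $Q(y',\cdot)$ such that

$$P(y,r)\sim P(y',r')\quad\text{for all }P\in\mathcal P_j. \tag{1}$$

Let $Z=\{P\in\mathcal P_j: P(y,r)=0\}$. Choose $M\in \mathsf C^\times$ such that $v(MP(y',\rho'))<0$ whenever $P\in\mathcal P_j$, $Q(y',\rho')=0$ and $P(y',\rho')\neq0$. In $\Psi$ and $\Psi'$, replace $u_P$ by $u_P/P(y,r)$ for $P\notin Z$, and by $Mu_P$ for $P\in Z$. Corresponding coefficients still have the same leading term.

Define the reduction of a non-zero polynomial by dividing it by a coefficient of least value and reducing modulo $\mathfrak m$. Up to constant factors, reduction is multiplicative, and $\Psi$ and $\Psi'$ have the same reduction. The factor of $\Psi$ belonging to $r$ is now $\ell=\sum_{P\notin Z}u_P$. Hence the factor $\ell'$ of $\Psi'$ belonging to some root $r'$ reduces to a multiple of $\ell$. The variable $u_P$ with $P=1$ has coefficient $1$ in both $\ell$ and $\ell'$, so all coefficients of $\ell'-\ell$ lie in $\mathfrak m$. This gives (1) for $P\notin Z$. For $P\in Z$ it gives $MP(y',r')\in\mathfrak m$, and so $P(y',r')=0$.

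Put $h=\xi-r$ and $\xi'=r'+h$. If $h=0$ we are done. Otherwise take $P\in\mathcal P_j$ and compare the Taylor expansions

$$P(y,\xi)=\sum_i\frac{\partial_j^iP(y,r)}{i!}h^i,\qquad P(y',\xi')=\sum_i\frac{\partial_j^iP(y',r')}{i!}h^i .$$

By (1), corresponding terms have the same leading term. If $P(y,\cdot)=0$, all terms vanish. If not, write

$$P(y,r+\sigma h)=a\prod_\rho(\sigma h+r-\rho)$$

as a polynomial in $\sigma$. The choice of $r$ gives $\min\{v(h),v(r-\rho)\}=v(\xi-\rho)$ for each root $\rho$. By Gauss's lemma, the least value of a term in the first expansion is therefore $v(P(y,\xi))$. So the leading terms do not cancel, and $P(y,\xi)\sim P(y',\xi')$. □

**Lemma 2.3** *If $P(y,\xi)\sim P(y,\xi+h)$ for all $P\in\mathcal P_j$, then $P(y,\xi)\sim P(y,\xi+h/2)$ for all $P\in\mathcal P_j$.*

**Proof**
For $p=P(y,\cdot)$ we show, by induction on the degree, that

$$p(\xi+\sigma h)\in p(\xi)\,(1+\sigma\,\mathfrak m[\sigma]).$$

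This is clear for constants. If it holds for the derivative $p'$, integration gives

$$p(\xi+\sigma h)=p(\xi)+hp'(\xi)(\sigma+b(\sigma)),\qquad b\in\sigma^2\mathfrak m[\sigma].$$

At $\sigma=1$ the hypothesis yields $hp'(\xi)\in p(\xi)\mathfrak m$. This proves the claim for $p$. Now take $\sigma=1/2$. □

**Proposition 2.4** *Let $c$ have coordinates in $\mathsf R$, and let $c'$ and $z$ have coordinates in $\mathsf C$. Suppose that $P(c)\sim P(c')$ for all $P\in\mathcal P_0$, and that $P(c',z)$ has a real leading term for all $P\in\mathcal P$. Then there is $x\in\mathsf R^n$ with $P(c,x)\sim P(c',z)$ for all $P\in\mathcal P$.*

**Proof**
Suppose that $x_1,\dots,x_{j-1}\in\mathsf R$ have been found, so that the conclusion holds for $\mathcal P_0,\dots,\mathcal P_{j-1}$. Lemma 2.2 gives $\xi\in\mathsf C$ with

$$P(c,x_1,\dots,x_{j-1},\xi)\sim P(c',z_1,\dots,z_j)\quad\text{for all }P\in\mathcal P_j.$$

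These leading terms are real, so the conjugate $\bar\xi$ has the same property. By Lemma 2.3, so does $x_j=(\xi+\bar\xi)/2\in\mathsf R$. □

## 3 The denominator

From now on a *monomial* is a product $P^a=\prod_{P\in\mathcal P}P^{a_P}$ with $a\in\mathbf N^{\mathcal P}$. Put $\Phi=Fg_1\cdots g_s$, which is a monomial. For $N\geq1$ define

$$G_N=\prod_{k=0}^N\ \prod_{a,b\in\{0,\dots,N\}^{\mathcal P}}\left(\Phi^{2k}+P^{2a}+P^{2b}\right)\ \in\ \mathbf Z[c,x]. \tag{2}$$

On expanding, we see that $G_N$ is an even power of $\Phi$ plus a sum of squares. For given polynomials $F,g_1,\dots,g_s$ of degree at most $d$, we substitute their coefficients for $c$ and keep the same notation.

**Theorem 3.1** *There is an integer $N_0$, computable from $n,d,s$, with the following property. Let $\Bbbk$ be an ordered field with real closure $R$, let $F,g_1,\dots,g_s\in\Bbbk[x]$ have degree at most $d$, and let $N\geq N_0$. Then the following are equivalent:*

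*(i) $F(x)\geq0$ at every $x\in R^n$ with $g_1(x)>0,\dots,g_s(x)>0$;*

*(ii) $G_NF$ is a finite sum of terms $a\,g_1^{e_1}\cdots g_s^{e_s}h^2$, with $0\le a\in\Bbbk$, $e_i\in\{0,1\}$ and $h\in\Bbbk[x]$.*

Since $G_N$ is a sum of squares, the case $s=0$ answers the question of [10].

**Corollary 3.2** *Let $s=0$ and $N\geq N_0$. For every non-negative $F\in\mathbf R[x]$ of degree at most $d$, both $G_NF$ and $G_N^2F$ are sums of squares. If $F\in\mathbf Q[x]$, the squares can be taken in $\mathbf Q[x]$. Every real zero of $G_N$ is a zero of $F$. In particular, $G_N\neq0$ if $F\neq0$.*

For the next two lemmas we fix $\Bbbk$ and polynomials that satisfy (i), with $\Phi\neq0$. The key polynomials now define elements of $\Bbbk[x]$, possibly zero, and those in $\mathcal P_0$ define constants. Exponent vectors still refer to the original list $\mathcal P$.

A *trinomial* is a polynomial $\tau=\Phi^{2k}+m^2+m'^2$, where $k\geq0$ and $m,m'$ are monomials. It is never zero. Let $B\subset\Bbbk(x)$ be obtained from $\Bbbk[x]$ by inverting all trinomials. Since $3\Phi^2$ is a trinomial, $F$ and the $g_i$ are units of $B$.

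Let $T\subset B$ consist of the sums as in (ii), but with $h\in B$. If a unit of $B$ lies in $T$, so does its inverse. Our aim is to prove that $F\in T$. Put

$$H=\{b\in B:\ \nu+b,\ \nu-b\in T\text{ for some }\nu\in\mathbf N\}.$$

We use the following standard facts [15, Chapter 5].

- $H$ is a ring, and $b\in H$ if and only if $\nu-b^2\in T$ for some $\nu\in\mathbf N$.
- The set $X$ of ring homomorphisms $\varphi:H\to\mathbf R$ that are non-negative on $T\cap H$ is compact in the topology of pointwise convergence.
- (Representation theorem.) If $b\in H$ and $\varphi(b)>0$ for all $\varphi\in X$, then $b\in T$.

If $\mu,\mu'$ are among the three monomials $\Phi^k,m,m'$ of a trinomial $\tau$, then $\tau\pm\mu\mu'$ is a sum of squares. Hence

$$\mu\mu'/\tau\in H. \tag{3}$$

**Lemma 3.3** *For every $\varphi\in X$ there are a trinomial $\tau=\Phi^{2k}+m^2+m'^2$ and a sign $\eta=\pm1$ such that*

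$$\varphi(\eta\,mm'/\tau)>0\qquad\text{and}\qquad\eta\,mm'F\in T .$$

**Proof**
*Step 1: a valuation.* By Chevalley's theorem, $\varphi$ extends to a place $\pi$ of the algebraic closure of $\Bbbk(x)$, with values in $\mathbf C\cup\{\infty\}$. Let $w$ be its valuation. The elements of $\Bbbk$ that are bounded by an integer lie in $H$, and $\varphi$ preserves their order. So $\pi$ is the standard part map on $\Bbbk$.

Let $\gamma$ be the maximum of $|w(\Phi)|$ and of the values $-w(P)$, $P\in\mathcal P$. Let $\Delta$ be the smallest convex subgroup of the value group that contains $\gamma$. Call $P\in\mathcal P$ *visible* if $w(P)\in\Delta$. For the other key polynomials, $w(P)$ exceeds every element of $\Delta$. The polynomials $F,g_1,\dots,g_s$ are visible, because their values are at least $-\gamma$ and add up to $w(\Phi)\le\gamma$.

Let $\Lambda$ be the free abelian group on the visible key polynomials, with basis vectors $[P]$. Each $\lambda\in\Lambda$ defines a rational function $P^\lambda\ne0$. Put

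$$\Lambda_0=\{\lambda\in\Lambda:w(P^\lambda)=0\},\qquad\rho(\lambda)=\pi(P^\lambda)\in\mathbf C^\times\quad(\lambda\in\Lambda_0).$$

*Step 2: the character $\rho$ is real.* Let $\lambda\in\Lambda_0$. Write $P^\lambda=m/m'$, where $m,m'$ are monomials in visible key polynomials whose exponent vectors differ by $\lambda$. We can arrange that $w(m')\le w(\Phi^k)$ for some $k\geq0$:

- If $\gamma=0$, take $k=0$.
- If $\gamma=w(\Phi)>0$, take $k$ large.
- Otherwise $\Phi$ or a visible key polynomial has value $-\gamma$. Multiply $m$ and $m'$ by a high power of it and take $k=0$.

Put $\tau=\Phi^{2k}+m^2+m'^2$. Then $w(\tau/m'^2)\geq0$. By (3), $m'^2/\tau\in T\cap H$. It follows that $\varphi(m'^2/\tau)>0$. Since $\varphi(mm'/\tau)=\rho(\lambda)\varphi(m'^2/\tau)$, the number $\rho(\lambda)$ is real, and

$$\varphi(\eta\,mm'/\tau)>0\quad\text{for }\eta=\operatorname{sgn}\rho(\lambda). \tag{4}$$

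The exponent vector of $mm'$ is congruent to $\lambda$ modulo $2\Lambda$.

*Step 3: signs.* Let $\Pi$ consist of $g_1,\dots,g_s$ and the visible members of $\mathcal P_0$. Put $\operatorname{sgn}g_i=1$, and give the constants their signs in $\Bbbk$. For $P\in\Pi$, the element $(\operatorname{sgn}P)P$ is a unit of $B$ and lies in $T$. In the $\mathbf F_2$-vector space $\{\pm1\}\times\Lambda/2\Lambda$, let $W$ be spanned by

$$(\operatorname{sgn}\rho(\lambda),\lambda)\quad(\lambda\in\Lambda_0),\qquad(\operatorname{sgn}P,[P])\quad(P\in\Pi).$$

Suppose that $(1,[F])\in W$. Then there are $\lambda\in\Lambda_0$ and $\Pi'\subset\Pi$ with

$$[F]+\lambda+\sum_{P\in\Pi'}[P]\in2\Lambda,\qquad\operatorname{sgn}\rho(\lambda)=\prod_{P\in\Pi'}\operatorname{sgn}P .$$

Take $m,m',\tau,\eta$ from Step 2. Then $Fmm'\prod_{P\in\Pi'}P$ is the square of a monomial. Dividing it by the units $(\operatorname{sgn}P)P$ gives $\eta\,mm'F\in T$. Together with (4), this is the conclusion of the lemma.

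If $(-1,0)\in W$, the same argument gives $-\eta\,mm'/\tau\in T\cap H$, which contradicts (4).

It remains to exclude the case in which neither vector lies in $W$. In that case some character of the space is trivial on $W$ and equals $-1$ on both vectors. This gives a homomorphism $\varepsilon:\Lambda\to\{\pm1\}$ with

$$\varepsilon=\operatorname{sgn}\rho\ \text{ on }\Lambda_0,\qquad\varepsilon([P])=\operatorname{sgn}P\ \text{ for }P\in\Pi,\qquad\varepsilon([F])=-1. \tag{5}$$

*Step 4: a real point with these signs.* Consider the valuation ring

$$\mathcal O=\{a:w(a)\geq\delta\text{ for some }\delta\in\Delta\}.$$

Let $L$ be its residue field, and denote residues by a bar. The field $L$ is algebraically closed, and $w$ induces on it a valuation with value group $\Delta$. The coordinates of $c$ and $x$ are key polynomials, so $\bar c$ and $\bar x$ are defined. Moreover, $P(\bar c,\bar x)\neq0$ exactly when $P$ is visible.

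The ring $\mathcal O\cap\Bbbk$ is convex, so its residue field $\Bbbk_1\subset L$ is ordered. Condition (i) also holds for the coefficients $\bar c$. Indeed, the convex hull of $\mathcal O\cap\Bbbk$ in $R$ has a real closed residue field containing $\Bbbk_1$. A point over that field with all $g_i>0$ and $F<0$ would lift to such a point in $R^n$. By Tarski's principle, (i) holds for $\bar c$ over every real closed extension of $\Bbbk_1$.

Let $\Gamma=\Delta\times\mathbf Q$, ordered lexicographically. We use the embedding theorem for valued fields of residue characteristic zero [12] and its ordered form. They give an embedding $\iota:L\to\mathsf C$ and an order-preserving embedding $\iota_0:\Bbbk_1\to\mathsf R$. Both preserve values and send an element of value zero to a series whose constant term is its image under $\pi$. We do not need $\iota$ to extend $\iota_0$.

Let $\Lambda_1\subset\Lambda$ be generated by the visible members of $\mathcal P_0$. Define the leading coefficients

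$$\kappa(\lambda)=\operatorname{lc}\iota\big(\overline{P^\lambda}\big)\quad(\lambda\in\Lambda),\qquad\kappa_0(\lambda)=\operatorname{lc}\iota_0\big(\overline{P^\lambda}\big)\quad(\lambda\in\Lambda_1).$$

Then $\kappa=\rho$ on $\Lambda_0$, and $\kappa_0=\rho$ on $\Lambda_0\cap\Lambda_1$. So $|\rho|$ and $|\kappa_0|$ define a homomorphism $\Lambda_0+\Lambda_1\to\mathbf R_{>0}$. It extends to $\Lambda$, because $\mathbf R_{>0}$ is divisible. Multiply the extension by $\varepsilon$. By (5), we obtain $\theta:\Lambda\to\mathbf R^\times$ with sign $\varepsilon$, equal to $\rho$ on $\Lambda_0$ and to $\kappa_0$ on $\Lambda_1$.

The quotient $\theta/\kappa$ is trivial on $\Lambda_0$. As $\mathbf C^\times$ is divisible, there is a character $\chi:\Gamma\to\mathbf C^\times$ with $\theta(\lambda)/\kappa(\lambda)=\chi(w(P^\lambda))$. Let $(c',z)$ be the image of $\iota(\bar c,\bar x)$ under the automorphism

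$$\sum a_\beta t^\beta\mapsto\sum\chi(\beta)a_\beta t^\beta$$

of $\mathsf C$. The key polynomials have integer coefficients. Hence $P(c',z)\sim\theta([P])\,t^{w(P)}$ if $P$ is visible, and $P(c',z)=0$ otherwise. All these leading terms are real, and $P(c')\sim P(\iota_0\bar c)$ for $P\in\mathcal P_0$.

Proposition 2.4 now gives a point of $\mathsf R^n$ at which, for the coefficients $\iota_0\bar c$, each visible $P$ has sign $\varepsilon([P])$. By (5), all $g_i$ are positive there and $F$ is negative. This contradicts (i) for $\bar c$. □

**Lemma 3.4** *$F\in T$.*

**Proof**
Put $\mathcal N=\{a\in H:aF\in T\}$. This set is closed under multiplication by $T\cap H$. By Lemma 3.3 and the compactness of $X$, there are elements

$$a_i=\eta_im_im_i'/\tau_i\in\mathcal N,\qquad 1\le i\le l,$$

such that at each $\varphi\in X$ one of them is positive. Add $a_0=\Phi/\tau_0$, where $\tau_0=\Phi^2+1+1$. It also lies in $\mathcal N$. Put $D=\tau_0\tau_1\cdots\tau_l$.

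For each $k$ we can write $1$ as the sum of the three squares in $\tau_k$, each divided by $\tau_k$. These three fractions lie in $T\cap H$. Multiply $a_i$ by this expression of $1$ for every $k\neq i$, and expand. This writes each $a_i$ as a sum of elements of $\mathcal N$ of the form $\pm\mu/D$, with $\mu$ a monomial. List all these elements as $b_j=\pm\mu_j/D$, $0\le j\le J$.

One of the monomials that come from $a_0$ is a power of $\Phi$, and we take it as $\mu_0$. At each $\varphi\in X$ some $b_j$ is positive. By the representation theorem,

$$\sum_jb_j^2-\epsilon\in T\quad\text{for some rational }\epsilon>0. \tag{6}$$

We claim that the $b_j$ generate the unit ideal of $H$. Suppose that they lie in a maximal ideal $\mathfrak q$. Choose a valuation $w$ of $\Bbbk(x)$ that is non-negative on $H$ and has centre $\mathfrak q$. Let $b_*=\pm\mu_*/D$ be one of the $b_j$ of least value. Then $\mu_*\neq0$, and each $\tau_j'=\mu_0^2+\mu_*^2+\mu_j^2$ is a trinomial. Put

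$$y=\prod_j\frac{\mu_*^2}{\tau_j'},\qquad h=\frac{yD}{\mu_*}\in B .$$

Each factor of $y$ lies in $H$, and its inverse has non-negative value. Thus $y\in H\setminus\mathfrak q$. By (3),

$$hb_j=\pm\frac{\mu_*\mu_j}{\tau_j'}\prod_{i\neq j}\frac{\mu_*^2}{\tau_i'}\in H .$$

Hence $\nu-h^2\sum_jb_j^2\in T$ for some $\nu\in\mathbf N$. Adding $h^2$ times (6) gives $\nu-\epsilon h^2\in T$, so $h\in H$. But then $y=\pm hb_*\in\mathfrak q$, a contradiction.

We can therefore write $1=\sum_jf_jb_j$ with $f_j\in H$. Regard the elements of $H$ as functions on $X$, and put $b_j^+=\max(b_j,0)$. For small $\delta>0$, the functions

$$\gamma_j=\frac{b_j^++\delta}{\sum_k(b_k^++\delta)b_k}$$

are continuous and positive on $X$, and $\sum_j\gamma_jb_j=1$. By the Stone–Weierstrass theorem they can be approximated uniformly by elements $h_j\in H$. Put

$$\sigma_j=h_j+f_j\Big(1-\sum_kh_kb_k\Big).$$

Then $\sum_j\sigma_jb_j=1$ in $H$. If the approximation is close enough, every $\sigma_j$ is positive on $X$ and so lies in $T$. Therefore $F=\sum_j\sigma_j\,(b_jF)\in T$. □

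**Proof of Theorem 3.1**
Suppose (ii) holds. At a point where all $g_i>0$ and $F\neq0$ we have $G_N>0$ and $G_NF\geq0$. This gives (i).

Suppose (i) holds. If $\Phi=0$, then $G_N=0$, because $3\Phi^2$ is one of its factors, and (ii) is trivial. Otherwise we clear denominators in Lemma 3.4. We obtain trinomials $\tau_1,\dots,\tau_l$, possibly repeated, such that $\tau_1\cdots\tau_lF$ has the form required in (ii).

For every $j\geq0$, the product $\Phi^{2j}\tau_i$ is again a trinomial. We can choose $j_1,\dots,j_l$ so that the trinomials $\Phi^{2j_i}\tau_i$ have distinct indices $k$ in (2). For large $N$ they all occur in (2). Then $G_N$ is $\tau_1\cdots\tau_l$ times a sum of squares, and (ii) follows.

So far $N$ depends on $\Bbbk$ and $c$. By quantifier elimination, (i) is expressed by a quantifier-free formula $\psi(c)$ in the language of ordered fields. Let $\psi_{N,M}(c)$ be the formula stating that (ii) holds with at most $M$ terms and with $\deg h\le M$. We have shown that, in every ordered field, a solution of $\psi$ satisfies some $\psi_{N,M}$. By the compactness theorem, finitely many of these formulas suffice.

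For $N'\geq N$, the polynomial $G_{N'}$ is $G_N$ times a sum of squares in $\mathbf Z[c,x]$. Hence a single formula $\psi_{N_0,M}$ suffices, and (ii) holds for all $N\geq N_0$. The sentence $\forall c\,(\psi\Rightarrow\psi_{N_0,M})$ is then provable from the axioms of ordered fields. A suitable $N_0$ is found by enumerating proofs. □

## 4 Application to rational optimization problems

Let $p,q\in\mathbf R[x]$ have degree at most $d$, with $q\geq0$ and $q\neq0$. Put

$$\alpha^*=\inf_{q(x)\neq0}\frac{p(x)}{q(x)}=\sup\{\alpha:\ p-\alpha q\geq0\text{ on }\mathbf R^n\}.$$

The sign condition on $q$ loses nothing: if $p,q$ are relatively prime and $q$ changes sign, the infimum is $-\infty$ by [10, Corollary 3.2].

To obtain a semi-definite program we need a multiplier that does not depend on $\alpha$. Take $s=0$ and $N\geq N_0$. Let $c(\alpha)$ be the coefficient vector of $p-\alpha q$, and put $E(\alpha,x)=G_N(c(\alpha),x)$. Let $D(\alpha)$ be the product, made monic, of those polynomials $P(c(\alpha))$, $P\in\mathcal P_0$, that are not identically zero. With a new variable $\zeta$, form

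$$\operatorname{Res}_\alpha\big(D(\alpha),\ \zeta+E(\alpha,x)\big)=\prod_{D(a)=0}\big(\zeta+E(a,x)\big).$$

Let $G(x)$ be the lowest non-zero coefficient of this polynomial in $\zeta$. It is obtained from the coefficients of $p$ and $q$ by arithmetic operations and zero tests. No root has to be computed and no sign has to be determined.

Let $z$ be the vector of the usual monomials in $x$ of degree at most $(d+\deg G)/2$. Consider the semi-definite program

$$\begin{array}{ll}\sup&\alpha\\ \text{s.t.}&G\,(p-\alpha q)=z^TQz,\quad Q\succeq0.\end{array} \tag{7}$$

**Theorem 4.1** *If $\alpha^*=-\infty$, then (7) is infeasible. Otherwise the value of (7) is $\alpha^*$, and it is attained.*

**Proof**
The polynomial $G$ is the product of those $E(a,\cdot)$, $D(a)=0$, that are not identically zero. A real root $a$ contributes a sum of squares. A pair of conjugate roots contributes a sum of two squares. So $G$ is a non-zero sum of squares. If $\alpha$ is feasible, then $p-\alpha q\geq0$ on a dense set, and hence $\alpha\le\alpha^*$.

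Let $\alpha^*$ be finite. We show that $D(\alpha^*)=0$. If not, then in $\mathsf R=\mathbf R((t^{\mathbf Q}))$ we have

$$P(c(\alpha^*+t))\sim P(c(\alpha^*))\quad\text{for all }P\in\mathcal P_0.$$

By Tarski's principle, $p-(\alpha^*+t)q$ takes a negative value on $\mathsf R^n$. By Proposition 2.4, so does $p-\alpha^*q$. This is impossible.

If $p-\alpha^*q=0$, then $\alpha^*$ is clearly feasible. Otherwise $E(\alpha^*,\cdot)\neq0$, and $G$ is $E(\alpha^*,\cdot)$ times a sum of squares. By Corollary 3.2, $G\,(p-\alpha^*q)$ is a sum of squares, so $\alpha^*$ is feasible. □

**Remark 4.2** The infimum need not be attained, and $p$ and $q$ may have common real zeros. No non-degeneracy is assumed. Thus the rank test of [10] is not needed to know that the value of (7) is the infimum.

## 5 Example

In three variables $x,y,z$, take

$$p=x^4y^2+x^2y^4+z^6,\qquad q=x^2y^2z^2 .$$

The infimum of $p/q$ is $3$, and $M=p-3q$ is Motzkin's polynomial.

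Every multiplier $G$ with $G(0)>0$ fails here. If $G\,(p-\alpha q)$ is a sum of squares, so is its lowest homogeneous part $G(0)(p-\alpha q)$. By the Newton polytope, the squared polynomials can involve only $x^2y$, $xy^2$, $z^3$ and $xyz$. This forces $\alpha\le0$.

A small part of the product (2) already gives the exact value. Put

$$r=x^2+y^2,\qquad A_1=xy(r-2z^2),\qquad A_2=xz(y^2-z^2),\qquad A_3=yz(x^2-z^2),$$

and let $n_1=x^2y^2z$, $n_2=yz^4$, $n_3=xy^2z^2$. One checks that

$$rM=A_1^2+A_2^2+A_3^2,\qquad xyzM=n_1A_1-n_2A_2-n_3A_3,$$

$$M^3=M^2(z^6+x^2y^2r)-3(xyzM)^2 .$$

The second identity shows that $3\sum n_i^2A_i^2-(xyzM)^2$ is a sum of squares. Hence so is $M^3+9rM\sum n_i^2$. Now take the product of trinomials

$$\Theta=\prod_{i=1}^3\big(M^2+(xn_i)^2+(yn_i)^2\big)^9=M^{52}\Big(M^2+9r\sum n_i^2\Big)+rS,$$

where $S$ is a sum of squares. Then $\Theta M$ is a sum of squares, and the relaxation with multiplier $\Theta$ has value $3$. Only the key polynomials $M,x,y,z$ were needed.

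## 6 Conclusions

For fixed $n$ and $d$, the single polynomial (2) supplies a denominator for every non-zero non-negative $F$. It must depend on $F$ by [18], and in degree at least four the squares in the numerator cannot be chosen polynomially as well by [6]. For rational functions it leads to one exact semi-definite program, of the form proposed in [10].

The result identifies the denominator, but it does not make the computation efficient. The product (2) is far too large to expand, we give no bound for $N_0$ beyond its computability, and we do not improve the degree bounds of [14]. It remains to be seen how short a list of key polynomials can be. The proof of Theorem 3.1 applies to any finite list that contains $F$, the $g_i$ and the coordinates of $c$ and $x$, and that has the property in Proposition 2.4.

## References

[1] E. Artin, Über die Zerlegung definiter Funktionen in Quadrate, Abh. Math. Sem. Univ. Hamburg 5 (1927), pp. 100–115.

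[2] O. Benoist, On the bad points of positive semidefinite polynomials, arXiv:2103.16134.

[3] J. Bochnak, M. Coste, M.-F. Roy, Real Algebraic Geometry, Springer, 1998.

[4] P. J. Cohen, Decision procedures for real and $p$-adic fields, Comm. Pure Appl. Math. 22 (1969), pp. 131–151.

[5] C. N. Delzell, A continuous, constructive solution to Hilbert's 17th problem, Invent. Math. 76 (1984), pp. 365–384.

[6] C. N. Delzell, Nonexistence of analytically varying solutions to Hilbert's 17th problem, Contemp. Math. 155 (1994), pp. 107–117.

[7] A. J. Engler, A. Prestel, Valued Fields, Springer, 2005.

[8] J. Flenner, Relative decidability and definability in henselian valued fields, J. Symbolic Logic 76 (2011), pp. 1240–1260.

[9] F. Guo, L. Wang, G. Zhou, Minimizing rational functions by exact Jacobian SDP relaxation applicable to finite singularities, arXiv:1205.6442.

[10] D. Jibetean, Global optimization of rational multivariate functions, CWI Report, Amsterdam.

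[11] D. Jibetean, E. de Klerk, Global optimization of rational functions: a semidefinite programming approach, Math. Program. 106 (2006), pp. 93–109.

[12] I. Kaplansky, Maximal fields with valuations, Duke Math. J. 9 (1942), pp. 303–321.

[13] S. Kuhlmann, M. Marshall, N. Schwartz, Positivity, sums of squares and the multi-dimensional moment problem II, Adv. Geom. 5 (2005), pp. 583–606.

[14] H. Lombardi, D. Perrucci, M.-F. Roy, An elementary recursive bound for effective Positivstellensatz and Hilbert's 17th problem, arXiv:1404.2338.

[15] M. Marshall, Positive Polynomials and Sums of Squares, American Mathematical Society, 2008.

[16] G. Pólya, Über positive Darstellung von Polynomen, Vierteljschr. Naturforsch. Ges. Zürich 73 (1928), pp. 141–145.

[17] B. Reznick, Uniform denominators in Hilbert's seventeenth problem, Math. Z. 220 (1995), pp. 75–98.

[18] B. Reznick, On the absence of uniform denominators in Hilbert's 17th problem, arXiv:math/0306163.

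[19] C. Scheiderer, Sums of squares on real algebraic surfaces, Manuscripta Math. 119 (2006), pp. 395–410.

[20] G. Stengle, A Nullstellensatz and a Positivstellensatz in semialgebraic geometry, Math. Ann. 207 (1974), pp. 87–97.
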